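# A Cube Root Law for Stochastic Trace Optimization with Small Offdiagonal Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix-vector products are needed to minimize $\operatorname{trace}(A(\theta))$ over a finite set $\Theta$, when the offdiagonal elements of each symmetric matrix $A(\theta)\in\mathbb R^{m\times m}$ sum in magnitude to at most $\alpha_M$. Saibaba and Ipsen showed that Hutchinson's estimator attains backward error $\epsilon$ with probability $1-\delta$ from on the order of $N_M=\alpha_M^2\epsilon^{-2}\ln(|\Theta|/\delta)$ Rademacher vectors. We show that $N_M$ can be reduced to its cube root, and no further. Over all estimators that use shared sign vectors, the smallest sampling amount that works in every dimension is $N_M^{1/3}+\ln(|\Theta|/\delta)$, up to absolute constants. Whenever the first term dominates, the lower bound also holds for arbitrary, adaptively chosen vectors. The upper bound rests on a recovery result: from $N$ Rademacher products, such a matrix can be approximated to Frobenius error $O(\alpha_M/N)$, with no dependence on $m$. For very large $\Theta$, a second estimator trades the additive term for factors logarithmic in $m$.

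## 1. Introduction

Our aim is to find the smallest possible sampling amount for trace optimization. Symmetric matrices $A(\theta)\in\mathbb R^{m\times m}$ are accessible only through products with vectors, and the problem is
$$\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)\equiv\operatorname{trace}(A(\theta)).$$
If $\theta^*$ is a minimizer, the *backward error* of a computed parameter $\hat\theta$ is $F(\hat\theta)-F(\theta^*)$.

Saibaba and Ipsen [15] draw $N$ Rademacher vectors once and minimize Hutchinson's estimator $\frac1N\sum_l\omega_l^TA(\theta)\omega_l$. They measure the difficulty of the problem by the offdiagonal part $\overline A\equiv A-\operatorname{diag}(A)$, in the Frobenius norm and in the norm $\|A\|_M\equiv\sum_{i,j}|a_{ij}|$. Suppose that
$$\|\overline A(\theta)\|_F\le\alpha_F,\qquad\|\overline A(\theta)\|_M\le\alpha_M\qquad\text{for all }\theta\in\Theta,\tag{1.1}$$
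and abbreviate
$$\Lambda\equiv\ln\frac{|\Theta|}{\delta},\qquad N_F\equiv\frac{\alpha_F^2\Lambda}{\epsilon^2},\qquad N_M\equiv\frac{\alpha_M^2\Lambda}{\epsilon^2}.$$
For $\epsilon<\alpha_F$, their two bounds [15, Section 4.2] say that $O(N_M)$ vectors, or $O(N_F)$ vectors, give backward error at most $\epsilon$ with probability at least $1-\delta$.

Hutchinson's estimator computes the vectors $A(\theta)\omega_l$ but keeps only one number from each. We ask how much can be gained from the whole vectors, or from better chosen ones. If only $\alpha_F$ is known, the gain is at most a constant factor. If $\alpha_M$ is known, the error improves from order $N^{-1/2}$ to order $N^{-3/2}$.

### 1.1. Related work

The bounds in [15], and their extension to Lanczos quadrature in [3], are upper bounds for Hutchinson's estimator.

Hutch++ [11] and its non-adaptive version [10] subtract a low-rank approximation before sampling. Their error is controlled by the nuclear norm, which is at most the $M$-norm. After the diagonal shift in Section 4.1, Hutch++ gives the sampling amount $O(N_M^{1/2}+\Lambda)$. This is the best dimension-independent bound in terms of $\alpha_M$ that we can extract from the literature. We borrow the control variate design, but subtract a sparse matrix.

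Woodruff, Zhang and Zhang [17] prove lower bounds for estimating a single trace, with error measured in Schatten norms. Our first lower bound adapts their Gaussian Wigner matrices, and a conditioning argument used in [16], to the backward error in optimization.

The closest recovery result is due to Amsel et al. [1], who compete with any finite matrix family $\mathcal F$ using $\tilde O(\sqrt{\log|\mathcal F|})$ products. Applied to a net of the $M$-norm ball, it would already give the power $\epsilon^{-2/3}$ for a single trace. However, it needs adaptive products and a search through an exponentially large net. It also loses polylogarithmic factors in $m$ and in the failure probability, which here is $\delta/|\Theta|$.

Compressed sensing of matrices [5, 13] also incurs logarithmic factors in $m$, and for vectors such a factor is unavoidable [6]. Ordering the rows of a symmetric matrix and recovering only a triangle goes back to Powell and Toint [14] for known sparsity patterns; see [12] for recent bounds in that setting. Our algorithm also uses iterative hard thresholding [2], rounds of fresh measurements [9], and testing and backtracking as in noisy computation [7].

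### 1.2. Contributions

- We prove lower bounds for trace optimization that apply to all estimators.
- We attain them with an unbiased estimator that uses the same kind of Rademacher products as [15].
- We show that symmetric matrices in an $M$-norm ball can be recovered from non-adaptive products with no logarithmic factor, and with failure probability exponentially small in $N$.

### 1.3. Main results

- Let $\epsilon<\alpha_F$. For sign vectors, the optimal dimension-independent sampling amount is, up to absolute constants,
$$\min\{N_F,\ N_M^{1/3}+\Lambda\}$$
(Theorems 3.1, 3.2 and 4.1, and Corollary 4.2).
- If $\Lambda\le\alpha_M/\epsilon$, the same expression is optimal for arbitrary adaptive vectors (Corollary 4.2).
- In dimension $m$, with only $\alpha_M$ given, the optimal sampling amount for every cardinality $|\Theta|$ is $\min\{N_M^{1/3},\alpha_M^2/\epsilon^2,m\}$, up to a factor $O(\ln(em/\delta))$ (Theorem 5.1 and Corollary 5.2).
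- The $M$-norm bounds in [15] from nets and from chaining also have cube root versions (Remark 4.3 and Theorem 5.3).

### 1.4. Overview

We collect probabilistic tools (Section 2) and prove the lower bounds (Section 3). We then match them with estimators based on thresholding (Section 4) and on linear programming (Section 5), and close with limitations and open questions (Section 6).

## 2. Concentration inequalities and trace estimators

We state two tail bounds for Hutchinson's estimator (Lemmas 2.1 and 2.2) and a restricted isometry property (Lemma 2.3).

The symbols $c,C$ denote positive absolute constants that may change from line to line. The matrix $\Omega=[\omega_1\ \cdots\ \omega_n]\in\mathbb R^{m\times n}$ has independent uniform $\pm1$ elements, and
$$H_n(B)\equiv\frac1n\sum_{l=1}^n\omega_l^TB\omega_l .$$

**Lemma 2.1** (Corollary 1 in [4]). *If $B$ is symmetric, $\overline B\neq0$ and $t>0$, then*
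$$\mathbb P\big[|H_n(B)-\operatorname{trace}(B)|\ge t\big]\le2\exp\left(\frac{-nt^2}{8(\|\overline B\|_F^2+t\|\overline B\|_2)}\right).$$

In particular, if $\beta>0$ and $\|\overline B\|_F\le\beta$, then
$$\mathbb P\big[|H_n(B)-\operatorname{trace}(B)|\ge t\beta\big]\le2\exp\left(\frac{-nt^2}{8(1+t)}\right).\tag{2.1}$$

The next bound follows from the standard exponential martingale argument.

**Lemma 2.2.** *Let $B$ be symmetric with strictly lower triangular part $L$, and let $\beta,t>0$. Then*
$$\mathbb P\big[|H_n(B)-\operatorname{trace}(B)|\ge t\ \text{ and }\ \|L\Omega\|_F^2\le n\beta^2\big]\le2\exp\left(\frac{-nt^2}{8\beta^2}\right).$$

*Proof.* The error equals $2S/n$, where $S\equiv\sum_l\sum_i(\omega_l)_i(L\omega_l)_i$. The coefficient $(L\omega_l)_i$ depends only on the signs $(\omega_l)_j$ with $j<i$. Reveal the signs one at a time and use $\cosh x\le e^{x^2/2}$ to get
$$\mathbb E\exp\big(\lambda S-\lambda^2\|L\Omega\|_F^2/2\big)\le1,\qquad\lambda\in\mathbb R.$$
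Now apply Markov's inequality with $\lambda=\pm t/(2\beta^2)$. ∎

**Lemma 2.3** (from Theorem 9.2 in [8]). *There is an absolute constant $C_R$ with the following property. Let $s\ge1$ be an integer, $0<\delta<1$ and $n\ge C_R(s\ln(em)+\ln(2/\delta))$. With probability at least $1-\delta$, the matrix $\Phi\equiv n^{-1/2}\Omega^T$ satisfies*
$$\tfrac12\|v\|_2\le\|\Phi v\|_2\le\tfrac32\|v\|_2\quad\text{for all $v$ with at most $s$ nonzero elements.}\tag{2.2}$$

**Remark 2.4.** If $|\tilde F(\theta)-F(\theta)|\le\epsilon/2$ for all $\theta\in\Theta$, then every minimizer of $\tilde F$ has backward error at most $\epsilon$ [15, Section 4.1]. This remains true when a known regularization term is added to both functions.

## 3. Lower bounds

We fix the computational model (Section 3.1), and then derive a lower bound for arbitrary vectors (Section 3.2) and an additional one for sign vectors (Section 3.3).

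### 3.1. Assumptions

Throughout, $2\le|\Theta|<\infty$, $0<\delta\le2^{-7}$, $\epsilon>0$ and $0<\alpha_F\le\alpha_M$. Thus $\Lambda\ge\ln256>5$. A family of symmetric matrices $A(\theta)$ is *feasible* if it satisfies (1.1). The choice $\alpha_F=\alpha_M$ makes the Frobenius constraint redundant.

A *method with sampling amount $N\ge1$* is a randomized algorithm that knows $m,\Theta,\alpha_F,\alpha_M,\epsilon,\delta$, computes at most $N$ products with each $A(\theta)$, and returns $\hat\theta\in\Theta$. Each vector, and the matrix it multiplies, may depend on all earlier results.

A *sign method* draws one matrix $\Omega\in\{\pm1\}^{m\times N}$ from any distribution, independently of the family, and sees only the products $A(\theta)\Omega$. The estimator in [15] is a sign method.

A method is *accurate* if, for every feasible family, its backward error exceeds $\epsilon$ with probability at most $\delta$.

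### 3.2. Arbitrary vectors

**Theorem 3.1.** *Let $m\ge37N$. If there is an accurate method with sampling amount $N$, then*
$$\epsilon\ge10^{-4}\min\Big\{\alpha_F,\frac{\alpha_M}N\Big\}\sqrt{\frac{\min\{\Lambda,N^2\}}N}.$$

*Proof.* We spread the offdiagonal mass over a block that is slightly too large to be read. In steps 1–3, assume $\Lambda\le6N^2$ and write $T\equiv|\Theta|$.

1. *The random family.* Set $d\equiv37N$ and $\sigma\equiv\min\{\alpha_F,\alpha_M/d\}/(2d)$. Let $W_\theta\in\mathbb R^{d\times d}$ be independent standard Gaussian matrices, and $G_\theta\equiv(W_\theta+W_\theta^T)/2$. Let $A(\theta)$ be $\sigma G_\theta$ padded with zeros.

   Let $\mathcal F$ be the event that $\|W_\theta\|_F\le2d$ for all $\theta$. On $\mathcal F$ the family is feasible, because $\|G_\theta\|_F\le2d$ and $\|G_\theta\|_M\le d\|G_\theta\|_F$. Gaussian concentration and $\Lambda<d^2/2$ give $\mathbb P[\mathcal F^c]\le Te^{-d^2/2}<\delta$.

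2. *What the method learns.* Condition on the internal randomness of the method. After orthogonalizing and adding queries, we may assume that it multiplies each $G_\theta$ by exactly $N$ orthonormal vectors $x_{\theta,1},\dots,x_{\theta,N}\in\mathbb R^d$.

   At any stage, compress each $G_\theta$ to the orthogonal complement of its queries. Given all answers so far, these compressions are independent, and each is distributed as $(W+W^T)/2$ in its own dimension. This follows by induction. By orthogonal invariance, the next query can be taken as the first basis vector of its complement. The components of the answer along earlier queries are known by symmetry. The other components form the first column of the compression, which is independent of its trailing principal submatrix.

   Hence $\operatorname{trace}(G_\theta)=Y_\theta+Z_\theta$, where $Y_\theta\equiv\sum_lx_{\theta,l}^TG_\theta x_{\theta,l}$. Each summand is standard normal given the past, so $Y_\theta\sim\mathcal N(0,N)$. The answers determine $\hat\theta$ and all $Y_\theta$. Given the answers, the $Z_\theta$ are independent $\mathcal N(0,36N)$.

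3. *A better parameter remains hidden.* Define $t>0$ by $t^2\equiv\ln(T/(128\delta))$. Then $t^2\ge\ln T\ge\ln2$, so $\Lambda\le8t^2$ and $\ln(4T)\le3t^2$. The union bound gives
$$\mathbb P\big[\max_\theta|Y_\theta|\le\sqrt{6N}\,t\big]\ge1-2Te^{-3t^2}\ge\tfrac12 .$$
A standard normal variable is below $-t$ with probability $p\ge\frac14e^{-t^2}=32\delta/T$. Given the answers, consider the event that $Z_{\hat\theta}\ge0$ and $Z_\theta\le-6\sqrt N\,t$ for some $\theta\ne\hat\theta$. Its probability is
$$\tfrac12\big(1-(1-p)^{T-1}\big)\ge\tfrac14\min\{1,(T-1)p\}\ge4\delta .$$
Thus, with probability at least $2\delta$, the backward error is at least
$$\sigma(6-2\sqrt6)\sqrt N\,t>\sigma\sqrt{N\Lambda/8}.$$
This occurs together with $\mathcal F$ with probability greater than $\delta$. By averaging, some fixed feasible family produces this error with probability greater than $\delta$. Therefore
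$$\epsilon\ge\sigma\sqrt{N\Lambda/8}\ge\frac{\min\{\alpha_F,\alpha_M/N\}}{2\sqrt8\cdot37^2}\sqrt{\frac\Lambda N},$$
and $2\sqrt8\cdot37^2<10^4$.

4. *The case $\Lambda>6N^2$.* Choose $2\le T\le|\Theta|$ and $\delta\le\delta'\le2^{-7}$ with $5N^2\le\ln(T/\delta')\le6N^2$. This is possible because $\ln256<6$, and a unit change in $T$ changes $\ln T$ by less than one.

   Use the random matrices above for $T$ of the parameters. Give all other parameters the known matrix $2\sigma d\,I$, whose trace is at least as large as every other trace on $\mathcal F$. If the method returns one of these other parameters, replace it by a fixed one of the $T$. On $\mathcal F$ this does not increase the backward error. Now apply steps 1–3 with $\delta'$ in place of $\delta$. ∎

Theorem 3.1 implies that no method can guarantee an error that decays faster than $\alpha_MN^{-3/2}$, until $N$ is comparable to $m$.

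### 3.3. Sign vectors

**Theorem 3.2.** *Let $\epsilon<\alpha_F$ and $m\ge2^{N+1}$. Every accurate sign method has $N\ge\Lambda/2$.*

*Proof.* Choose $\theta^*$ uniformly from $\Theta$, and set $A(\theta^*)=0$. For every other $\theta$, independently choose a uniform pair $i\ne j$ and set
$$A(\theta)=\tfrac12\alpha_F(e_i-e_j)(e_i-e_j)^T.$$
The family is feasible, and each $\theta\ne\theta^*$ has backward error $\alpha_F>\epsilon$.

Fix $\Omega$. Its rows take at most $2^N$ values. By the Cauchy–Schwarz inequality, rows $i$ and $j$ agree with probability at least $(m2^{-N}-1)/(m-1)\ge2^{-N-1}$. In that case $A(\theta)\Omega=0$.

Given all products, $\theta^*$ is uniform among the parameters with zero product. If there are at least two, the method fails with probability at least $1/2$. Hence
$$\delta\ge\tfrac14\min\{1,(|\Theta|-1)2^{-N-1}\}.$$
Since $\delta<1/4$ and $|\Theta|/\delta\ge2^8$, this gives $N\ge\log_2(|\Theta|/\delta)-4\ge\Lambda/2$. ∎

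## 4. Bounds based on thresholding

We define the estimator (Section 4.1), show that it matches the lower bounds (Section 4.2), and end with the two recovery results behind the proof (Section 4.3).

### 4.1. The estimator

Each element of a symmetric matrix $E$ can be estimated from either of two rows. We use the row with the smaller norm, because it is less noisy. The $i$th largest row is then responsible for only $i$ elements, of which we keep at most $k^2/i$. The number of possible supports in each row is $e^{O(k)}$, whatever the value of $m$.

**Algorithm 1** (correction step of size $n$). The input consists of $\Omega_1,\Omega_2\in\{\pm1\}^{m\times n}$ and the products $E\Omega_1$ and $E\Omega_2$. Set $k\equiv2^{-23}n$.

1. Let $\hat r_i$ be the two-norm of row $i$ of $n^{-1/2}E\Omega_1$, and let $\hat\phi\equiv(\sum_i\hat r_i^2)^{1/2}$. Renumber the coordinates so that $\hat r_1\ge\dots\ge\hat r_m$.
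2. Let $y_i\in\mathbb R^i$ consist of the first $i$ elements in row $i$ of $n^{-1}(E\Omega_2)\Omega_2^T$.
3. Obtain $z_i$ from $y_i$ by keeping $s_i\equiv\min\{i,\lfloor k^2/i\rfloor\}$ elements of largest magnitude and setting the others to zero.
4. Form the symmetric matrix $Z$ whose lower triangle has rows $z_i$. Undo the renumbering, and return $\hat\phi$ and $Z$.

The next algorithm applies correction steps of doubling size, and restarts when the residual looks too large. The absolute constant $n_0$ comes from Lemma 4.5, and $C_0\equiv\max\{2n_0,2^{37}\}$.

**Algorithm 2** (recovery). The input consists of a bound $\alpha\ge\|\overline A\|_M$, independent Rademacher vectors $\omega_0,\dots,\omega_N$ with $N\ge8n_0$, and their products with $A$.

1. Let $D$ be diagonal with $d_{ii}\equiv(\omega_0)_i(A\omega_0)_i$, and let $B\equiv A-D$.
2. Set $\mathcal K\equiv\{X=X^T:\|X\|_M\le2\alpha\}$ and $\rho_n\equiv C_0\alpha/n$. Let $n_*$ be the largest number $2^jn_0\le N/8$ with integer $j\ge0$. Initialize $X=0$ and $n=n_0$.
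3. If fewer than $2n$ of the vectors $\omega_1,\dots,\omega_N$ are unused, return $\tilde A=D$. Otherwise apply Algorithm 1 to $E=B-X$ with the next $2n$ vectors.
4. If $\hat\phi>2\rho_n$, *reject*: reset $X=0$ and $n=n_0$, and go to step 3.
5. Otherwise *accept*: replace $X$ by the Frobenius projection of $X+Z$ onto $\mathcal K$. If $n=n_*$, return $\tilde A=D+X$. If not, double $n$ and go to step 3.

Products with $E$ are obtained from the given products with $A$, so all vectors can be drawn in advance. Only the first $k^2$ rows have $s_i>0$, and the projection is a soft thresholding. The arithmetic cost is therefore $O(mN+N^5)$.

For trace optimization with $N$ vectors, let $n\equiv\lfloor(N-1)/2\rfloor$. Run Algorithm 2 on $A(\theta)$ with $\alpha=\alpha_M$ and the first $n+1$ vectors. With the next $n$ vectors, form the unbiased estimator
$$\tilde F(\theta)\equiv\operatorname{trace}(\tilde A(\theta))+H_n\big(A(\theta)-\tilde A(\theta)\big).\tag{4.1}$$
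The same vectors serve all $\theta$.

### 4.2. Finite parameter space

**Theorem 4.1.** *There is an absolute constant $C$ such that minimizing (4.1) is an accurate sign method, in every dimension $m$, whenever*
$$N\ge C\big(N_M^{1/3}+\Lambda\big).$$

*Proof.* The proof relies on Theorem 4.4 in Section 4.3. For fixed $\theta$, that theorem gives $\|A(\theta)-\tilde A(\theta)\|_F\le8C_0\alpha_M/n$, except with probability $e^{-c_0n/32}$.

If $C$ is large, this probability is at most $e^{-2\Lambda}$, and $t\equiv\sqrt{32\Lambda/n}\le1$. Condition on $\tilde A(\theta)$ and apply (2.1) to get
$$|\tilde F(\theta)-F(\theta)|\le8\sqrt{32}\,C_0\,\frac{\alpha_M\sqrt\Lambda}{n^{3/2}},$$
except with total probability $3e^{-2\Lambda}\le\delta/|\Theta|$. For large $C$ the right side is at most $\epsilon/2$. The union bound and Remark 2.4 complete the proof. ∎

Theorem 4.1 matches the lower bounds, as we show next.

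**Corollary 4.2.** *Let $\epsilon<\alpha_F$. Let $N_*$ be the smallest sampling amount for which an accurate sign method exists in every dimension. Then*
$$c\min\{N_F,\ N_M^{1/3}+\Lambda\}\le N_*\le C\min\{N_F,\ N_M^{1/3}+\Lambda\}.$$
*If $\Lambda\le\alpha_M/\epsilon$, the same bounds hold when all methods are allowed.*

*Proof.* For the upper bound, use either Theorem 4.1 or Hutchinson's estimator as in [15]. The latter is accurate for $N\ge96N_F$, by (2.1) with $t=\epsilon/(2\alpha_F)$.

For sign methods, Theorem 3.2 gives $N_*\ge\Lambda/2$, hence $N_*^2\ge\Lambda$. Theorem 3.1 then gives $N_*\ge c\min\{N_F,N_M^{1/3}\}$. Together these prove the lower bound.

Now allow all methods, and let $\Lambda\le\alpha_M/\epsilon$. Then $\Lambda\le N_M^{1/3}\le\alpha_M/\epsilon$, so it suffices to show $N\ge c\min\{N_F,N_M^{1/3}\}$. A method may leave products unused, so at the cost of a constant factor we may assume $N\ge10^8$.

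If $N^2\ge\Lambda$, Theorem 3.1 applies as before. Otherwise it gives $\epsilon\ge10^{-4}\min\{\alpha_F\sqrt N,\alpha_M/\sqrt N\}$. Since $10^{-4}\alpha_F\sqrt N>\epsilon$, we conclude that $N\ge10^{-8}\alpha_M^2/\epsilon^2\ge10^{-8}N_M^{1/3}$. ∎

The inequality $N_F\le N_M^{1/3}$ is equivalent to $N_F\le\alpha_M/\alpha_F$. So the Frobenius bound in [15] is optimal among sign methods until it calls for about $\alpha_M/\alpha_F$ vectors. From there on, the optimal sampling amount grows like $\epsilon^{-2/3}$ instead of $\epsilon^{-2}$.

**Remark 4.3** (Infinite parameter spaces). Let $\Theta\subset\mathbb R^K$ be a ball of radius $r$. Suppose that $\|A(\theta)-A(\theta')\|_2\le L_2\|\theta-\theta'\|_2$ and $\epsilon\le2mL_2r$. Then $F$ is $mL_2$-Lipschitz, so restricting it to an $\epsilon/(2mL_2)$-net raises its minimum by at most $\epsilon/2$. Minimizing (4.1) over a smallest such net gives Theorem 4.1 with
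$$\Lambda=K\ln(6mL_2r/\epsilon)+\ln(1/\delta).$$
Up to a constant, the term $N_M^{1/3}$ is then the cube root of the $M$-norm bound in [15, Section 4.3].

### 4.3. Auxiliary results

We first analyze Algorithm 2 (Theorem 4.4), and then a single correction step (Lemma 4.5), which supplies the constants $c_0$ and $n_0$.

**Theorem 4.4.** *Let $A\in\mathbb R^{m\times m}$ be symmetric with $\|\overline A\|_M\le\alpha$, and let $N\ge8n_0$. With probability at least $1-e^{-c_0N/32}$, Algorithm 2 returns a matrix $\tilde A$ with*
$$\|A-\tilde A\|_F\le8C_0\,\alpha/N.$$

*Proof.* Call a correction step *good* if the conclusion (4.2) of Lemma 4.5 holds, and *bad* otherwise.

1. *Removing the diagonal.* We have $b_{ii}=-\sum_{j\ne i}a_{ij}(\omega_0)_i(\omega_0)_j$, so $B\in\mathcal K$ for every $\omega_0$. Every residual $E=B-X$ therefore has $\|E\|_M\le4\alpha$. At each start or restart, $\|E\|_F\le2\alpha\le\rho_{n_0}$.

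2. *Good accepted steps.* If a step of size $n$ is good and accepted, then $\|E\|_F\le2\hat\phi\le4\rho_n$. Also $\|E\|_M/k\le4\rho_n2^{23}/C_0\le2^{-12}\rho_n$. Hence
$$\|B-(X+Z)\|_F\le\frac{\rho_n}4+6\sqrt{2^{-10}\rho_n^2}\le\frac{\rho_n}2=\rho_{2n}.$$
Projection onto the convex set $\mathcal K$ does not increase the distance to $B\in\mathcal K$. So the new residual has norm at most $\rho_{2n}$, regardless of earlier steps.

3. *Charging restarts to bad steps.* A *run* consists of the steps from one start or restart up to the next rejection, or up to termination. A run whose last step has size $n$ uses fewer than $4n$ vectors.

   Suppose this last step is rejected. If it is good, then $\|E\|_F\ge\hat\phi/2>\rho_n$. By items 1 and 2, this requires $n>n_0$ and a bad preceding step. So every rejected run contains a bad step of size at least $n/2$.

   Let $R$ be the sum of the sizes of all bad steps. Then rejected runs use at most $8R$ vectors in total.

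4. *Success when $R\le N/16$.* In this case rejected runs use at most $N/2$ vectors. A complete run needs fewer than $4n_*\le N/2$. Thus the vectors do not run out, and the algorithm ends by accepting a step of size $n_*$. That step is good, because $n_*>N/16\ge R$. By item 2,
$$\|A-\tilde A\|_F\le\rho_{2n_*}\le8C_0\alpha/N.$$

5. *Bounding $R$.* The size $n$ and the residual of each step are determined by earlier vectors, and the step uses fresh ones. Given the past, it is bad with probability at most $e^{-c_0n}$. Hence the conditional expectation of $\exp(c_0n\mathbf 1_{\rm bad})$ is at most $2$.

   There are at most $N/(2n_0)$ steps, so $\mathbb E[e^{c_0R}]\le2^{N/(2n_0)}$. Since $n_0\ge16/c_0$,
$$\mathbb P[R>N/16]\le2^{N/(2n_0)}e^{-c_0N/16}\le e^{-c_0N/32}.\qquad∎$$

**Lemma 4.5.** *There are an absolute constant $c_0>0$ and an absolute integer constant $n_0\ge16/c_0$ with the following property. Let $E$ be symmetric, $\phi\equiv\|E\|_F$ and $n\ge n_0$. Let $\Omega_1,\Omega_2$ be independent Rademacher matrices. With probability at least $1-e^{-c_0n}$, Algorithm 1 satisfies*
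$$\frac\phi2\le\hat\phi\le2\phi\qquad\text{and}\qquad\|E-Z\|_F\le\frac\phi{16}+6\sqrt{\frac{\phi\,\|E\|_M}k}.\tag{4.2}$$

*Proof.* Assume $\phi>0$, and set $t_0\equiv2^{-8}$. Let $w_i^T$ be row $i$ of $E$, and $r_i\equiv\|w_i\|_2$. Rows with $r_i=0$ produce no error and are ignored. It suffices to bound the failure probability by $Ce^{-cn}$, and then to take $c_0=c/2$ and $n_0$ large.

1. *Estimating the norms.* With the vectors in $\Omega_1$, we have $\hat r_i^2=H_n(w_iw_i^T)$ and $\hat\phi^2=H_n(E^2)$. Both matrices have Frobenius norm at most their trace. Let $J\equiv\{i:\hat r_i<r_i/2\}$.

   By (2.1) with $t=3/4$, each row belongs to $J$ with probability at most $2e^{-n/25}$. The first part of (4.2) fails with at most the same probability. By Markov's inequality, except with probability $Ce^{-n/25}$,
$$\phi/2\le\hat\phi\le2\phi\qquad\text{and}\qquad\sum_{i\in J}r_i^2\le t_0^2\phi^2 .$$
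Fix such an $\Omega_1$, and with it the new numbering. Let $v_i\in\mathbb R^i$ consist of the first $i$ elements of $w_i$.

2. *The truncation error.* Let $\sigma_i$ be the two-norm of $v_i$ after removal of its $s_i$ elements of largest magnitude. For $i\notin J$, the ordering gives
$$r_i^2\le4\hat r_i^2\le4\hat\phi^2/i\le16\phi^2/i .$$
So at most $k^2/i$ elements of $v_i$ exceed $\tau\equiv4\phi/k$ in magnitude. Their number is an integer and is also at most $i$, hence it is at most $s_i$. Therefore $\sigma_i^2\le\tau\|v_i\|_1$. For $i\in J$ we use $\sigma_i\le r_i$. Summing over the rows gives
$$\sum_i\sigma_i^2\le t_0^2\phi^2+4\phi\|E\|_M/k.\tag{4.3}$$

3. *The sampling error.* Let $\nu_i$ be the two-norm of the $s_i$ elements of largest magnitude in $y_i-v_i$. If $s_i=0$, then $\nu_i=0$. Otherwise $\nu_i$ is the maximum of $x^T(y_i-v_i)$ over unit vectors $x\in\mathbb R^i$ with at most $s_i$ nonzero elements.

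   For a fixed $x$, padded with zeros, this inner product is the error of Hutchinson's estimator with $\Omega_2$ for the matrix $(xw_i^T+w_ix^T)/2$. That matrix has Frobenius norm at most $r_i$.

   On the unit sphere of each support of size $s_i$, choose a $1/2$-net with at most $5^{s_i}$ points. Then $\nu_i$ is at most twice the maximum over these points. The logarithm of their total number is at most
$$s_i\ln(5ei/s_i)\le3\sqrt{s_ii}\le3k\le nt_0^2/32,$$
where we used $\ln(5e\lambda^2)\le3\lambda$ for $\lambda\ge1$. For $t\ge t_0$ we have $t/(1+t)\ge t_0/2$. So (2.1) and the union bound give, for $U_i\equiv\nu_i/(2r_i)$,
$$\mathbb P[U_i\ge t]\le2\exp\Big(\frac{nt_0^2}{32}-\frac{ntt_0}{16}\Big)\le2e^{-ntt_0/32},\qquad t\ge t_0.$$
Integration gives
$$\mathbb E(U_i^2-t_0^2)_+\le\int_{t_0}^\infty4t\,e^{-ntt_0/32}\,dt\le Ce^{-cn}.$$
By Markov's inequality, $\sum_ir_i^2(U_i^2-t_0^2)_+\le t_0^2\phi^2$ except with probability $Ce^{-cn}$. In that case
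$$\sum_i\nu_i^2=4\sum_ir_i^2U_i^2\le8t_0^2\phi^2.\tag{4.4}$$

4. *Combining the errors.* Drop the index $i$. Let $S$ be the $s$ positions kept from $y$, and $S'$ the $s$ positions removed from $v$ in item 2. Since $|S'\setminus S|=|S\setminus S'|$,
$$\|v_{S'\setminus S}\|_2\le\|y_{S'\setminus S}\|_2+\nu\le\|y_{S\setminus S'}\|_2+\nu\le\sigma+2\nu .$$
Therefore
$$\|z-v\|_2\le\nu+\sigma+\|v_{S'\setminus S}\|_2\le2\sigma+3\nu.$$
Symmetry gives $\|E-Z\|_F^2\le2\sum_i\|z_i-v_i\|_2^2$. With (4.3) and (4.4),
$$\|E-Z\|_F\le(2\sqrt2+12)\,t_0\phi+4\sqrt2\sqrt{\phi\|E\|_M/k},$$
which implies (4.2). ∎

## 5. Bounds based on linear programming

The example in Theorem 3.2 has dimension exponential in $N$. For moderate $m$, the additive term $\Lambda$ can be avoided. We derive a bound for large parameter spaces (Section 5.1) and a chaining bound (Section 5.2), and end with the tail bound behind both (Section 5.3).

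Let $n\equiv\lfloor N/2\rfloor$, and let $\Omega_1,\Omega_2\in\mathbb R^{m\times n}$ be independent Rademacher matrices. For a symmetric matrix $A$, let $X$ solve the linear program
$$\min\big\{\|\overline X\|_M:\ X=X^T,\ X\Omega_1=A\Omega_1\big\},$$
with a fixed rule for ties. With the vectors in $\Omega_2$, define
$$\mathcal E(A)\equiv\operatorname{trace}(X)+H_n(A-X).$$
This estimator does not need to know $\alpha_M$.

Set $s\equiv\lfloor n/(2C_R\ln(em))\rfloor$, and let $\mathcal G$ be the event that (2.2) holds for both $\Omega_1$ and $\Omega_2$. By Lemma 2.3,
$$N\ge C\ln(em/\delta)\quad\text{implies}\quad s\ge64\ \text{ and }\ \mathbb P[\mathcal G^c]\le\delta/2.\tag{5.1}$$
The event $\mathcal G$ does not involve $\theta$, so it stays outside the union bounds below.

### 5.1. Large parameter spaces

**Theorem 5.1.** *There is an absolute constant $C$ such that minimizing $\mathcal E(A(\theta))$ is an accurate sign method whenever*
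$$N\ge C\Big(N_M^{1/3}\ln^{2/3}(em)+\ln(em/\delta)\Big).$$

*Proof.* Apply Lemma 5.4 to each $A(\theta)$ with $t^2=2\Lambda$, and use (5.1). Except with probability $\delta/2+2|\Theta|e^{-2\Lambda}\le\delta$, all trace errors are at most $C\alpha_M\ln(em)\sqrt\Lambda\,N^{-3/2}$. Now use Remark 2.4. ∎

In the sensor placement problem of [15, Section 2.1], $\ln|\Theta|$ is roughly proportional to the number of sensors. For fixed $\alpha_M$, Theorem 5.1 reduces this dependence to a cube root.

**Corollary 5.2.** *Let $\epsilon<\alpha_F=\alpha_M$, and set $Q\equiv\min\{N_M^{1/3},\alpha_M^2/\epsilon^2,m\}$. The smallest sampling amount of an accurate method in dimension $m$ lies between $cQ$ and $CQ\ln(em/\delta)$.*

*Proof.* If $N>m/37$, the lower bound is clear. Otherwise Theorem 3.1 gives $N^3\ge10^{-8}N_M$ or $N\ge10^{-8}\alpha_M^2/\epsilon^2$.

For the upper bound, Theorem 5.1 covers the first term in $Q$, and the $m$ coordinate vectors cover the third. For the second, every matrix $A$ satisfies
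$$|H_N(A)-\operatorname{trace}(A)|\le\|\overline A\|_M\max_{i\ne j}\Big|\frac1N\sum_l(\omega_l)_i(\omega_l)_j\Big| .$$
By Hoeffding's inequality, the maximum exceeds $\epsilon/(2\alpha_M)$ with probability at most $m^2\exp(-N\epsilon^2/(8\alpha_M^2))$. ∎

### 5.2. Chaining

Fix sets $\{\theta_0\}=\mathcal T_0\subset\dots\subset\mathcal T_J=\Theta$ with $|\mathcal T_j|\le2^{2^j}$, and maps $\pi_j:\Theta\to\mathcal T_j$ with $\pi_J(\theta)=\theta$. Both must be chosen before the vectors are drawn. Set
$$d_M(\theta,\theta')\equiv\|\overline A(\theta)-\overline A(\theta')\|_M,\qquad\Gamma\equiv\max_{\theta\in\Theta}\sum_{j=0}^J2^{j/2}d_M(\theta,\pi_j(\theta)).$$
The smallest possible $\Gamma$ is the Talagrand functional $\gamma_2(\Theta,d_M)$, whose square appears in [15, Section 5.1].

**Theorem 5.3.** *Let $\hat\theta$ minimize*
$$\sum_{j=1}^J\mathcal E\big(A(\pi_j(\theta))-A(\pi_{j-1}(\theta))\big).$$
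*Its backward error is at most $\epsilon$ with probability at least $1-\delta$, provided that*
$$N\ge C\left(\Big(\frac{\Gamma^2\ln(1/\delta)}{\epsilon^2}\Big)^{1/3}\ln^{2/3}(em)+\ln(em/\delta)\right).$$

*Proof.* At level $j$ there are at most $4^{2^j}$ differences. Apply Lemma 5.4 to each of them with $t^2=2^j\ln(16/\delta)$. By (5.1), the total failure probability is at most $\delta/2+2\sum_{j\ge1}(\delta/4)^{2^j}\le\delta$.

The exact traces telescope to $F(\theta)-F(\theta_0)$. The triangle inequality gives
$$\sum_{j=1}^J2^{j/2}d_M(\pi_j(\theta),\pi_{j-1}(\theta))\le(1+\sqrt2)\Gamma.$$
So the objective differs from $F(\theta)-F(\theta_0)$ by at most $C\Gamma\ln(em)\sqrt{\ln(1/\delta)}\,N^{-3/2}$, for all $\theta$. Now use Remark 2.4. ∎

Unlike the chaining bounds in [15], Theorem 5.3 uses the sets $\mathcal T_j$ in the estimator itself, so they must be known.

### 5.3. Auxiliary lemma

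On the event $\mathcal G$, the estimator $\mathcal E$ has a subgaussian tail at all confidence levels.

**Lemma 5.4.** *Let $A$ be symmetric, $s\ge64$ and $t>0$. Then*
$$\mathbb P\left[\mathcal G\ \text{ and }\ |\mathcal E(A)-\operatorname{trace}(A)|>\frac{340\,t\,\|\overline A\|_M}{s\sqrt n}\right]\le2e^{-t^2}.$$

*Proof.* Write $a\equiv\|\overline A\|_M$ and $\Phi_j\equiv n^{-1/2}\Omega_j^T$. Let $E\equiv A-X$ have rows $w_i^T$. In steps 1–3, assume that $\mathcal G$ holds.

1. *Standard consequences of (2.2).* Split a vector $v$ into blocks $v^{(0)},v^{(1)},\dots$ of $s$ elements each, in decreasing magnitude. Then $\sum_{j\ge1}\|v^{(j)}\|_2\le\|v\|_1/\sqrt s$. Hence
$$\|\Phi_2v\|_2\le\tfrac32\big(\|v\|_2+\|v\|_1/\sqrt s\big).\tag{5.2}$$
If $\Phi_1v=0$, then $\frac12\|v^{(0)}\|_2\le\frac32\|v\|_1/\sqrt s$. Since $E\Omega_1=0$, this gives
$$\|w_i\|_2\le4\|w_i\|_1/\sqrt s,\qquad1\le i\le m.\tag{5.3}$$

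2. *The mass of the residual.* The matrix $A$ is feasible for the linear program, so $\|\overline E\|_M\le2a$. From (5.3) and $s\ge64$ follows $|E_{ii}|\le\|w_i\|_1/2$. Thus $\|E\|_M\le4a$.

   The vector with elements $\|w_i\|_1$ is the sum of the columns of $|E|$. The triangle inequality, symmetry and (5.3) give
$$\Big(\sum_i\|w_i\|_1^2\Big)^{1/2}\le\sum_j\|w_j\|_2\le\frac{16a}{\sqrt s}.$$

3. *The triangular part.* Let $L$ be the strictly lower triangular part of $E$, with rows $l_i^T$. Each $l_i$ arises from $w_i$ by setting elements to zero. By (5.2) and (5.3), $\|\Phi_2l_i\|_2\le\frac{15}2\|w_i\|_1/\sqrt s$. Therefore
$$n^{-1/2}\|L\Omega_2\|_F\le120\,a/s .$$

4. *The tail bound.* If $a=0$, then $E=0$ on $\mathcal G$. Otherwise condition on $\Omega_1$, which determines $E$. Apply Lemma 2.2 to $E$ with $\beta=120a/s$, and use $120\sqrt8<340$. ∎

## 6. Conclusion and discussion

The two measures of offdiagonal mass in [15] lead to bounds of the same form, but to different optimal sampling amounts. The Frobenius bound is sharp for sign vectors when nothing else is known. The $M$-norm bound can be replaced by its cube root plus $\ln(|\Theta|/\delta)$, and both terms are necessary. For small $\epsilon$, neither adaptivity nor a different choice of vectors improves on this by more than a constant factor.

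These are worst-case statements about the number of products. We have not optimized the constants, and those in Section 4 are far too large for practical use. The new estimators are also nonlinear in $A(\theta)$ and need not be smooth in $\theta$. They suit finite parameter spaces and nets, but do not directly replace Hutchinson's estimator in gradient-based methods.

Two questions remain open. The first is whether an estimator that is smooth in $\theta$ can attain the rate $N^{-3/2}$. The second is to find the exact logarithmic factors in Corollary 5.2 when $\Lambda>\alpha_M/\epsilon$, a regime in which adaptive vectors may help.
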